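# Staircases and a Two-Thirds Bias Law for Wide Single-Input Tanh Networks Under the ℓ¹-Penalized Errors-In-Variables Cost

Claude

*Autonomous unpublished manuscript*

**Abstract** — When a neural network is trained with the Errors-In-Variables (EIV) cost function, the estimated inputs have been observed to gather in groups. We show that this survives unlimited data. Consider single-input tanh networks with one hidden layer and an ℓ¹ penalty on the output weights only. For any data with finite variance and a positive, locally Lipschitz density, every globally optimal fit of unrestricted width is a staircase with finitely many steps. We also obtain the exact bias for Gaussian noise, a smooth piecewise monotone plant, a wide network and a penalty in a stated range. As the input noise $\sigma_u$ vanishes at fixed output noise, the RMS bias is an explicit constant times $\sigma_u^{2/3}$. The bias of the Output Error method is of smaller order.

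**Keywords** — Neural Network Identification, Errors-In-Variables, Overfitting, Principal curves

## I. INTRODUCTION

A static plant is identified from noisy input and output measurements after three choices have been made:

1) The model. Here it is a Neural Network (NN) with one hidden layer, as wide as needed.

2) The cost function. The Output Error (OE) cost treats the measured inputs as exact. The Errors-In-Variables (EIV) cost estimates the true inputs along with the network.

3) The regularization. We penalize the sum of the absolute output weights, a standard control that does not depend on the width [2].

Van Gorp, Schoukens and Pintelon [13] brought the EIV cost to NN and argued that it is less biased than OE at high signal-to-noise ratios. They also reported an unusual kind of overfitting. In a fit to 100 samples the estimated inputs moved into groups, and early stopping was needed to prevent this. We ask what becomes of the grouping when the weights are penalized and the number of samples tends to infinity.

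For a fixed smooth parametric model, the EIV estimate is inconsistent, with a bias of the order of the noise variance [1] [5]. For flexible models, the EIV cost is the criterion used for principal curves [7]. Duchamp and Stuetzle [4] showed that its smooth stationary curves are saddle points, and that instability is the starting idea of this paper. With a penalty or a constraint on the *length*, the optimal curves have finite total curvature [3] [10], corners can occur [8] [12], and Kirov and Slepčev [8] found the penalty at which a straight segment becomes stable.

The ℓ¹ penalty charges only for vertical travel, so it cannot tell a slope from a flight of steps. The results on length therefore do not apply to it. Monotone curves have been fitted with a different loss and under smoothness bounds [9]. Total variation penalties give piecewise constant least squares fits to a finite sample [11], whereas the steps found here occur with infinite data. Staircases have also been analysed quantitatively for the Perona–Malik functional [6], which is a different energy.

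The contribution of this paper is to identify where the instability ends and how large the resulting error is. To our knowledge neither was known. The optimal fit has no sloping part at all and only finitely many steps, and its bias follows a two-thirds power law with a sharp constant.

Section II gives the notation. Section III proves a grouping principle that holds in any dimension. Section IV contains the staircase theorem, and Section V compares the EIV and OE biases. The proofs are in the appendix.

## II. PROBLEM STATEMENT

A network with $H$ neurons and its weight norm are

$$f(u)=c+\sum_{j=1}^H a_j\tanh(w_ju+b_j),\qquad \|\theta\|=2\sum_{j=1}^H|a_j|. \tag{1}$$

For measurements $(\hat u_k,\hat y_k)$ and $\lambda>0$, the penalized EIV cost is

$$\frac1N\sum_{k=1}^N\min_{u_k}\left[\frac{(\hat y_k-f(u_k))^2}{\sigma_y^2}+\frac{(\hat u_k-u_k)^2}{\sigma_u^2}\right]+\lambda\|\theta\|. \tag{2}$$

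The penalized OE cost is obtained by fixing $u_k=\hat u_k$. For $N=\infty$ the average becomes an expectation.

Until Section V we use units in which $\sigma_u=\sigma_y=1$ and write a measurement as $z=(x,y)$. Each minimum in (2) is then the squared distance from $z$ to the graph of $f$.

*Assumption 1:* The measurements are independent with a common law $\mu$, which has a finite second moment and a positive, locally Lipschitz density $\rho$. □

This holds whenever independent Gaussian noise is added to all coordinates of i.i.d. true values with finite variance.

For a nonempty closed set $\Gamma$, put $K(\Gamma)=\int d(z,\Gamma)^2\,d\mu$. The nearest point $\pi(z)\in\Gamma$ is unique for almost every $z$, and $\nabla d^2=2(z-\pi(z))$ almost everywhere. The coordinates of $\pi(z)$ are the estimated input and output.

Since the $w_j$ are free, a limit of graphs can contain vertical pieces.

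*Definition:* A *path* is a locally Lipschitz map $\gamma=(\xi,\eta):\mathbb R\to\mathbb R^2$ such that $\xi$ is nondecreasing and onto, and $\eta$ has finite total variation $V(\gamma)$. Its image is denoted by $\Gamma$, and its cost is

$$J(\gamma)=K(\Gamma)+\lambda V(\gamma). \tag{3}$$

A *staircase* is a path made of two horizontal half-lines and finitely many horizontal and vertical segments. The vertical segments are its *steps*. Consecutive steps may run in opposite directions along the same vertical line. □

The graph of a network is a path with $V\le\|\theta\|$.

*Lemma 1:* (a) A staircase with $H$ steps is a Hausdorff limit of graphs of networks with $H$ neurons and $\|\theta\|=V$.

(b) Let $\mu_n\to\mu$ weakly, with convergent second moments, and let $J_n$ be the cost (3) for $\mu_n$. If $J_n(\gamma_n)$ is bounded, then a reparametrized subsequence converges locally uniformly to a path $\gamma$ with $J(\gamma)\le\liminf J_n(\gamma_n)$. In particular, $J$ has a minimizer.

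*Proof:* See appendix. □

## III. ON THE GROUPING OF THE ESTIMATES

In this section $z\in\mathbb R^n$, so any number of inputs and outputs is allowed.

*Definition:* A closed set $\Gamma$ is *stable in coordinate $i$* if, for every bounded Lipschitz $\varphi$, the sets $\Gamma^{t}=\{P+t\varphi(P_i)e_i:P\in\Gamma\}$ satisfy $K(\Gamma^t)+K(\Gamma^{-t})\ge2K(\Gamma)$ for all small $t>0$. □

This holds, for example, if no small monotone recalibration of that coordinate improves the fit.

*Theorem 1:* Under Assumption 1, let $\Gamma$ be stable in coordinate $i$. For every cube $B$ there is a constant $C_B$ with the following property. For every bounded Borel $\varphi$, every coordinate direction $\omega$ and $0<s\le1$, the function $g(z)=(z_i-\pi_i(z))\,\varphi(\pi_i(z))$ satisfies

$$\frac1s\int_B|g(z+s\omega)-g(z)|\,dz\le C_B\,\|\varphi(\pi_i)\|_{L^2(\mu)}. \tag{4}$$

Consequently there is a countable set $\mathcal A$ such that, for almost every $z$, either $\pi_i(z)=z_i$ or $\pi_i(z)\in\mathcal A$.

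*Proof:* See appendix. □

A stable fit thus either leaves a measured coordinate uncorrected, or rounds it to a value from a fixed list.

## IV. THE SHAPE OF THE EIV OPTIMUM

We return to a single input and output. Theorem 1 leaves open that the steps are dense, or that ever smaller steps accumulate somewhere. Most of the work goes into excluding this.

*Lemma 2:* If $\gamma$ minimizes $J$, then $\eta$ is constant near $\pm\infty$, and $\mathbb R$ splits into finitely many intervals on each of which $\eta$ is monotone.

*Proof:* See appendix. □

*Theorem 2:* Under Assumption 1 and for every $\lambda>0$, every minimizer of $J$ is a staircase.

*Proof:* See appendix. □

Let $H^*<\infty$ be the smallest number of steps of a minimizer. By Lemma 1, neurons beyond $H^*$ do not lower the infimum of (2) at $N=\infty$.

*Corollary 1:* Under Assumption 1, fix $\lambda>0$ and any widths $H_N\ge H^*$. Let $f_N$ minimize (2) to within $o(1)$ among networks with $H_N$ neurons. The following hold with probability one as $N\to\infty$.

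1) Every subsequence of the graphs has a further subsequence that converges to a minimizing staircase.

2) Along it, the estimated inputs of a positive fraction of the measurements converge to the position of each step.

3) If no minimizer is a horizontal line, then $\max_j|w_j|\to\infty$. This is the case for all small $\lambda$.

*Proof:* See appendix. □

These conclusions hold even if the true plant is a straight line or a single tanh neuron.

## V. COMPARISON WITH THE OUTPUT ERROR METHOD

The OE cost is the case $\sigma_u=0$ of the EIV cost [13, Section VII]. We now determine how fast this limit is approached, in the original units.

*Assumption 2:* The true input $U_0$ has a density $p$ that is positive and Lipschitz on $[0,1]$ and zero elsewhere. The plant $f_0$ is in $C^2[0,1]$, and $f_0'$ has finitely many zeros. One measures $U=U_0+\sigma_un_1$ and $Y=f_0(U_0)+\sigma_yn_2$, where $n_1,n_2$ are standard normal and $U_0,n_1,n_2$ are independent. □

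Define

$$\kappa=\tfrac23E|2n_2|^{3/2}\approx1.622,\qquad C_0=\int_0^1|f_0'|^{4/3}p\,du.$$

*Theorem 3:* Under Assumption 2, let $N=\infty$, fix $\sigma_y$, and let $\sigma_u\to0$ with

$$\frac{\lambda}{\sigma_u}\to\infty,\qquad \frac{\lambda}{\sigma_u^{8/9}}\to0,\qquad H\ge\sigma_y^{-1/3}\sigma_u^{-2/3}\int_0^1|f_0'|^{1/3}du. \tag{5}$$

(a) If $f$ minimizes the penalized EIV cost to within $o(\sigma_u^{4/3})$ among networks with $H$ neurons, then

$$\left(\int_0^1(f-f_0)^2p\,du\right)^{1/2}\sim\frac{(3\kappa)^{2/3}}{\sqrt{12}}\;C_0^{1/2}\,\sigma_y^{1/3}\sigma_u^{2/3}. \tag{6}$$

(b) Suppose also that $H\sigma_u^{2/3}\to\infty$. If $f$ minimizes the penalized OE cost to the same accuracy, then the left side of (6) is $o(\sigma_u^{2/3})$.

*Proof:* See appendix. □

The numerical factor in (6) is about $0.829$. The exponent comes from a balance, which we describe for $\sigma_y=1$. Rounding the plant to steps of height $h$ costs $h^2/12$. In return, a measurement close to a step can choose between two levels, which saves $\kappa\sigma_u|f_0'|h^{1/2}$ on average. The best height is $(3\kappa\sigma_u|f_0'|)^{2/3}$, and the proof shows that no other shape does better to leading order.

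The lower limit on $\lambda$ in (5) suppresses spikes. The upper limit makes the shrinkage caused by the penalty negligible. An admissible choice is $\lambda=\sigma_u\log(1/\sigma_u)$.

The bias comparison in [13, Theorem 4] concerns a fixed, identifiable network. For wide networks in the regime above the ordering is reversed, by an unbounded factor.

## VI. CONCLUSION

For wide single-input networks with penalized output weights, grouping of the estimated inputs belongs to the EIV optimum itself. More data drive the network towards finitely many threshold units. In the regime (5), the resulting bias is of order $\sigma_u^{2/3}$.

These statements concern global minimization with unpenalized input weights. They do not describe training that is stopped early, and they give a further reason for the early stopping recommended in [13]. Whether the optimal network is also finite when there are several inputs remains open.

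## VII. APPENDIX

### *Proof of Lemma 1*

(a) Represent the $j$th step, at position $x_j$ and of signed height $h_j$, by $\frac12h_j\tanh(n^2(x-x_j-j/n))$, and let $n\to\infty$.

(b) Parametrize each path so that $\xi'+|\eta'|=1$ and $\xi(0)=0$. Then $|\xi(\tau)-\tau|\le V$ and $d(z,\Gamma)\ge|\eta(0)|-V-|y|$. A bound on the cost therefore bounds both $V$ and $\eta$.

The Arzelà–Ascoli theorem gives a limiting path. The distance functions converge locally uniformly and are at most $|z|+C$, so the integrals converge. Finally, $V$ is lower semicontinuous. □

### *Proof of Theorem 1*

We begin with two formulas that are also used for Theorem 2. For a bounded Borel function $v$ on $\Gamma$, put $\Gamma^t=\{P+tv(P)e_i:P\in\Gamma\}$, $g=(z_i-\pi_i)v(\pi)$ and

$$E_t(z)=|z-\pi-tv(\pi)e_i|^2-d(z,\Gamma^t)^2\ge0.$$

This is the amount saved by choosing a new nearest point. Expanding the square gives

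$$K(\Gamma^t)=K(\Gamma)-2t\int g\,d\mu+t^2\int v(\pi)^2d\mu-\int E_t\,d\mu. \tag{7}$$

Let $z'=z+s\omega$ with $s>0$, and write $\pi'=\pi(z')$ and $v'=v(\pi')$. Since $|z'-\pi'|\le|z'-\pi|$,

$$0\le|z-\pi'|^2-|z-\pi|^2\le2s\,\omega\cdot(\pi'-\pi).$$

For $t>0$, use $\pi'\pm tv'e_i$ as a competitor in $E_{\pm t}(z)$ and keep the better sign. This gives

$$(E_t+E_{-t})(z)\ge2t|g(z')-g(z)|-2s\,\omega\cdot(\pi'-\pi)-2ts|v'|-t^2v'^2. \tag{8}$$

Now take $v(P)=\varphi(P_i)$, with $\varphi$ bounded and Lipschitz and $\|\varphi(\pi_i)\|_{L^2(\mu)}=1$. Stability and (7) give $\int(E_t+E_{-t})d\mu\le2t^2$ for small $t$.

Integrate (8) over $B$ with $t=s$. The density is locally bounded below. The integral of $\omega\cdot(\pi'-\pi)$ telescopes and is $O(s)$, because $\pi$ is locally bounded. We obtain (4) for small $s$, with a constant independent of $\varphi$.

Splitting a shift into small shifts inside a larger cube gives (4) for all $s\le1$. Bounded Lipschitz functions are dense in $L^2$ of the law of $\pi_i$, so (4) extends to bounded Borel $\varphi$.

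Let $\mathcal A$ be the set of atoms of that law. If the law has a nonatomic part, choose a Rademacher sequence $\varphi_m$ for it: these functions are orthogonal, vanish on $\mathcal A$, and equal $\pm1$ elsewhere.

The corresponding $g_m$ tend weakly to zero on each cube. By (4) and the Kolmogorov–Riesz criterion they are precompact in $L^1_{\rm loc}$, so they tend to zero in $L^1_{\rm loc}$. But $|g_m|=|z_i-\pi_i|\,1_{\{\pi_i\notin\mathcal A\}}$ for every $m$. This function therefore vanishes almost everywhere. □

### *Proof of Lemma 2*

Let $\tau(z)$ be the first parameter at which $\gamma$ visits $\pi(z)$. Define a finite measure on $\mathbb R$ by $m(I)=\int_{\tau(z)\in I}(2d(z,\Gamma)+V)\,d\mu$.

Let $I$ be an open half-line, or an open interval at whose two ends $\eta$ has the same value. Call the end value $c$, and suppose $h=\sup_I|\eta-c|>0$. Replacing $\eta$ by $c$ on $I$ lowers $V$ by at least $h$ and raises $K$ by at most $h\,m(I)$. Hence $m(I)\ge\lambda$.

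Remote half-lines have measure below $\lambda$, so $\eta$ is constant on them. For every $\tau$, short intervals $(\tau-\delta,\tau)$ and $(\tau,\tau+\delta)$ also have measure below $\lambda$. On such an interval $\eta$ is constant between any two points with equal values, and is therefore monotone. Compactness completes the proof. □

### *Proof of Theorem 2*

Let $\gamma$ be a minimizer, parametrized as in Lemma 1. For small $t$ the maps $a\mapsto a\pm t\varphi(a)$ are increasing. Applied to $\xi$ they leave $V$ unchanged, and applied to $\eta$ they give two variations with mean $V$. Thus $\Gamma$ is stable in both coordinates.

Call a level $c$ *active* if $\{z:\pi_y(z)=c\ne y\}$ has positive measure. By Theorem 1, for almost every $z$ either $\pi_y=y$ or $\pi_y$ is active.

*1) It suffices to show that there are finitely many active levels.*

Suppose this holds, and that $\eta(\tau)$ is not active. In a small square around $\gamma(\tau)$ no value of $\pi_y$ is active, so $\partial_yd^2=0$ almost everywhere there. Inside the square, $\Gamma$ is therefore a union of full vertical segments. Since $\Gamma$ has zero area, $\xi$ is constant near $\tau$.

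On each monotone piece of Lemma 2, an active level gives at most one horizontal segment. The finitely many remaining arcs are vertical. Hence $\gamma$ is a staircase.

*2) Setting up a contradiction.*

Suppose there are infinitely many active levels. Then one monotone piece meets distinct levels $c_n$ in horizontal segments $S_n$, possibly single points, such that $\{\pi\in S_n,\ y\ne c_n\}$ has positive measure.

Pass to a subsequence and reflect the axes if necessary. We may then assume that the parameter intervals of the $S_n$ increase to some $\tau^*$, and that $\eta$ is nondecreasing on an interval $[\tau_0,\tau^*]$. Thus $S_n\to P^*=\gamma(\tau^*)$.

We have $\xi(\tau)<\xi(\tau^*)$ for all $\tau<\tau^*$. Otherwise $S_n$ would eventually be an interior point of a vertical segment, and $\pi\in S_n$ would force $y=c_n$.

For large $n$, then, $S_n$ lies in the open strip $\xi(\tau_0)<x<\xi(\tau^*)$, where $\Gamma$ is a single nondecreasing arc. Define

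$$W_n=\{z:d(z,S_n)=d(z,\Gamma)\}.$$

This closed set equals $\{\pi\in S_n\}$ up to a null set. It contains the segment from each of its points to the nearest point of $S_n$.

*3) Up to null sets, $W_n$ shrinks to $P^*$.*

The set $W_n$ is the union of its part in the vertical strip over $S_n$ and the nearest-point cells of the two endpoints. These two cells are convex.

Suppose that, for infinitely many $n$, it has positive measure at distance more than $r$ from $S_n$. It then contains one of two sets:

- the product of a set of positive length with a vertical interval of length $r$ starting at level $c_n$;
- an open sector of radius $r$ with vertex at an endpoint $(x_n,c_n)$.

Inside a fixed square $B$, one of the following therefore holds.

(i) Almost every horizontal line within distance $r/2$ of $c_n$, on one side of it, meets $\{\pi_y=c_n\}$ in positive length.

(ii) The same holds for vertical lines, $x_n$ and $\{\pi_x=x_n\}$.

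In case (i), apply (4) with $\varphi=1_{\{c_n\}}$ and horizontal $\omega$. The levels are distinct, so $\mu(\pi_y=c_n)\to0$ and the right side tends to zero. For the same reason, the lines that meet $\{\pi_y=c_n\}\cap B$ in full length occupy a set of heights of measure $o(1)$.

On each of the other lines in (i), the indicator of $\{\pi_y=c_n\}$ has variation at least one. Letting $s\to0$, Fatou's lemma bounds the left side of (4) below by $r^2/8-o(1)$. This is a contradiction.

Case (ii) is identical. Indeed $x_n<\xi(\tau^*)$ and $x_n\to\xi(\tau^*)$, so $\mu(\pi_x=x_n)\to0$.

*4) Moving one segment.*

On a fixed square around $P^*$, let $\rho_0\le\rho\le\rho_1$ with $\rho_0>0$, and let $L$ be a Lipschitz constant of $\rho$. Let $R$ be the square with centre $P^*$ and a small half-side $r$, where $4r<\xi(\tau^*)-\xi(\tau_0)$. Points of $\Gamma$ to the left of the strip are never nearest to a point of $R$.

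Fix a large $n$, so that $S=S_n$ and almost all of $W=W_n$ lie in the concentric square of half the size. Translate so that $S=[\alpha,\beta]\times\{0\}$.

Let $v=(1-|y|/t)_+$ on the arc in the strip and $v=0$ on the rest of $\Gamma$, and displace vertically. As $t\downarrow0$, the support of $v$ shrinks to $S$. The displaced heights $\eta\pm(t-|\eta|)_+$ are still nondecreasing and have the same end values. So $V$ is unchanged, and $K(\Gamma^{\pm t})\ge K(\Gamma)$. From (7),

$$\int_Wy\,d\mu=0,\qquad \limsup_{t\downarrow0}\frac1{2t^2}\int(E_t+E_{-t})\,d\mu\le\mu(W). \tag{9}$$

We next bound the saving at the places where a line leaves $W$. Let $z_s=z_0+s\omega$ be a horizontal or vertical line on which $\pi$ is unique almost everywhere. Suppose that $z_s\in W$ for small $s<0$, that $z_s\notin W$ for small $s>0$, and that $z_0$ has height $y_0\ne0$.

Let $P$ be the point of $S$ nearest to $z_0$, and let $Q$ be a limit point of $\pi(z_s)$ as $s\downarrow0$. Then $Q$ is also nearest to $z_0$. The number $k=\omega\cdot(Q-P)\ge0$ is the jump at $s=0$ of the nondecreasing function $\omega\cdot\pi(z_s)$. We claim that, for every $\delta>0$,

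$$\liminf_{t\downarrow0}\frac1{2t^2}\int_{-\delta}^\delta(E_t+E_{-t})(z_s)\,ds\ge\frac{y_0^2}{k}, \tag{10}$$

where the right side is infinite if $k=0$.

Let $k>0$. For small $s>0$, the points $\pi(z_s)$ and $Q$ stay a fixed distance from $S$, so they are not displaced when $t$ is small. Moreover,

$$d(z_s,S)^2-d(z_s,\Gamma)^2=2ks+o(s)\quad(s\downarrow0),$$

$$d(z_s,S)^2-|z_s-Q|^2=2ks+o(|s|)\quad(s\uparrow0).$$

Use the displaced segment as a competitor for $s>0$, and $Q$ as a competitor for $s<0$. On both sides this gives

$$E_t+E_{-t}\ge\big(2t|y_0|-2k|s|-o(t+|s|)\big)_+.$$

Integration proves (10).

Let $k=0$. Integrate (8) over $(-\delta,\delta)$ with the shift $Mt$, where $M$ is fixed and $\delta$ is small. Near $s=-\delta$ we have $|g|\ge|y_0|-\delta$, with constant sign. Near $s=\delta$ we have $g=0$ for small $t$. Telescoping bounds the left side of (10) below by

$$M(|y_0|-\delta)-M^2\Delta(\delta)-(2M+1)\delta,$$

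where $\Delta(\delta)$ is the increase of $\omega\cdot\pi(z_s)$ over $|s|\le2\delta$. It tends to zero with $\delta$. The integrand in (10) is nonnegative, so we may let $\delta\to0$ and then $M\to\infty$.

*5) Vertical lines.*

The vertical sections of $W$ are intervals, because $d(z,S)^2-|z-Q|^2$ is affine in $y$ for each $Q$.

At an endpoint where the line leaves $W$ moving away from the axis $y=0$, we have $k\le|y_0|$. Otherwise the path between $P$ and $Q$ would cross the level $y_0$ at an abscissa between theirs. That crossing would be strictly closer to $z_0$ than $P$ and $Q$ are. Hence the right side of (10) is at least $|y_0|$.

Put $W^+=W\cap R\cap\{y>0\}$. Write $y_-(x)<y_+(x)$ for the ends of its nondegenerate vertical sections. The Lipschitz bound gives

$$\rho(x,y_+)\,y_+\ge\int_{y_-}^{y_+}(\rho-Ly)\,dy+\rho_0\,y_-.$$

The same estimate applies below the axis, where we discard the last term. Weighted by $\rho$ and integrated over $x$, these outer endpoints contribute at least

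$$\mu(W)-L\int_W|y|\,dz+\rho_0\int y_-(x)\,dx \tag{11}$$

to the limit in (9). This nearly exhausts the allowance $\mu(W)$.

*6) Horizontal lines.*

The path continues upwards and to the right after $S$, so $W^+\subset R^+:=R\cap\{y>0,\ x\le\beta\}$. The points of the arc before $S$ have $Q_x\le\alpha$ and $Q_y<0$. The points after $S$ have $Q_x\ge\beta$, and on $R^+$ they can be closer than $S$ only if $Q_y>0$.

The gradient of $d(z,S)^2-|z-Q|^2$ is $2(Q-P)$, where $P\in S$ is nearest to $z$. Therefore $W^+=A\cap D$, with the following subsets of $R^+$.

- $A$ is the set where no point after $S$ is closer than $S$. It is preserved by moves to the left or downwards.
- $D$ is the set where no point before $S$ is closer than $S$. It is preserved by moves to the right or upwards.

Let $h$ be the essential supremum of $y$ on $W^+$. It is positive by the first equation in (9). For $0<y<h$, the horizontal section of $W^+$ is a nondegenerate interval, as one sees by contracting a higher section towards $S$.

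The boundary of the monotone set $A$ is null. So for almost every such $y$, the left endpoint of the section lies in the interior of $A$. The endpoints used in (11) do not lie in that interior.

Take an open set compactly contained in the interior of $A$. Apply (10) and Fatou's lemma along horizontal lines inside this set, and along vertical lines outside it. Let the set increase to the whole interior. Then (9) and (11) give

$$\rho_0\left(\int y_-(x)\,dx+\int_0^h\frac{y^2}{k(y)}\,dy\right)\le L\int_W|y|\,dz, \tag{12}$$

where $k(y)$ is the jump at the left endpoint.

We show that the bracket is at least $h^2/16$. This is clear if $k(y)\le2y$ for almost all $y\in(h/2,h)$.

Otherwise, take a left endpoint $(x_1,y_1)$ with $y_1>h/2$ and $k>2y_1$. Its two nearest points are $P=(\alpha,0)$ and $Q=(\alpha-k,-m)$, with $m>0$. Put $b=\alpha-x_1$. Then $k\le b$, since otherwise the arc from $Q$ to $P$ would have a closer point directly below $(x_1,y_1)$. Equality of the two distances gives

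$$k^2\le k(2b-k)=m(2y_1+m)\le(y_1+m)^2,$$

and so $m>k/2$.

The convex cell of $P$ contains $P$ and a short horizontal segment starting at $(x_1,y_1)$. Hence the vertical sections of $W^+$ over $(x_1,\alpha)$ are nondegenerate. They lie in the half-plane $k(x-x_1)+m(y-y_1)\ge0$, so $y_-(x)\ge y_1-2(x-x_1)$. Since $b>2y_1$, we obtain $\int y_-\,dx\ge y_1^2/4\ge h^2/16$.

Finally, the first equation in (9) gives

$$\int_W|y|\,dz\le\frac2{\rho_0}\int_{W^+}y\,d\mu\le\frac{2\rho_1}{\rho_0}\,rh^2.$$

Thus (12) implies $\rho_0^2\le32L\rho_1r$, which is false for small $r$. □

### *Proof of Corollary 1*

Almost surely, the empirical laws and their second moments converge. By Theorem 2 and Lemma 1(a), the upper limit of the attained costs is at most $\min J$. Lemma 1(b) and Theorem 2 now give the first statement.

Choose a small disc around a point of a step, away from the horizontal segments. The disc has positive $\mu$-measure, and on it the estimated inputs converge uniformly to the position of the step. This gives the second statement.

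If $\max_j|w_j|$ were bounded along a subsequence, those networks would be uniformly Lipschitz, and their limit could have no step. Lastly, adding a vertical spike to the best horizontal line strictly lowers $K$, so no such line is optimal for small $\lambda$. □

### *Proof of Theorem 3*

Scale the output so that $\sigma_y=1$, and write $\sigma=\sigma_u$. Extend $f_0$ by constants outside $[0,1]$, and let $V_0$ be its total variation. For a fit $f$ of variation $V$, put

$$\varepsilon=f-f_0,\qquad X=E\,\varepsilon(U_0)^2,\qquad \tilde X=E\,\varepsilon(U)^2,\qquad X^*=\tfrac1{12}(3\kappa\sigma)^{4/3}C_0.$$

We must show that $X\sim X^*$.

Let $G\ge0$ be the OE cost minus the EIV cost. Let $J$ be the EIV cost with the penalty $\lambda V$, and put $J_0=E(Y-f_0(U))^2+\lambda V_0$. Since $f_0$ is Lipschitz,

$$J-J_0=\tilde X-G+\lambda(V-V_0)+O(\sigma\tilde X^{1/2}). \tag{13}$$

Write $p_\sigma$ for the density of $U$, and $r=Y-f(U)$ for the residual.

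*1) A competitor.*

Fix a partition of $[0,1]$ that includes the zeros of $f_0'$. On each interval $I$, divide the range of $f_0$ into equal parts of height $h_I\sim c_I\sigma^{2/3}$, and round $f_0$ to the nearest division point. The result is a staircase with $V=V_0$.

Since $f_0(U_0)$ has a density, the rounding error is asymptotically uniform. Also $p_\sigma\to p$ in $L^1$. Hence $\tilde X\sim\sum_I\frac1{12}h_I^2\int_Ip$.

The steps are at least a constant times $\sigma^{2/3}$ from each other and from $0$ and $1$. Consider a measurement at distance $s\le\sigma$ from a step of height $h$, with its residual pointing towards the other level. By using that level it saves at least $(2|r|h-h^2-s^2/\sigma^2)_+$.

Conditionally on $U\in[0,1]$, we have $r-n_2\to0$ in probability, uniformly in $U$. Integrating over both sides of a step at $x_j$ therefore gives a saving of at least $(1-o(1))\kappa\sigma p(x_j)h^{3/2}$. By (13),

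$$J-J_0\le\sum_I\int_I\left(\tfrac1{12}h_I^2-\kappa\sigma|f_0'|h_I^{1/2}\right)p\,du+o(\sigma^{4/3}).$$

Take $c_I=(3\kappa\max_I|f_0'|)^{2/3}$. Since $3\kappa>1$, the number of steps is eventually below the width in (5). Apply Lemma 1(a), and refine the partition after letting $\sigma\to0$. The network in part (a) then satisfies

$$J-J_0\le-3X^*+o(\sigma^{4/3}). \tag{14}$$

Steps 2 to 4 apply to any networks with $J\le J_0+o(\sigma^{4/3})$.

*2) Uniform convergence.*

Let $q$ be the EIV cost of one measurement, and put $M=|n_2|+1$. The estimated input is within $\sigma\sqrt q$ of $U$. Hence

$$\min(|r|,M)\le\sqrt q+\int_{U-\sigma M}^{U+\sigma M}|f'|,\qquad\text{and so}\qquad\min(r^2,M^2)\le q+2M\int_{U-\sigma M}^{U+\sigma M}|f'|.$$

For each fixed $a$,

$$E\min((n_2-a)^2,M^2)\ge1+\tfrac12\min(a^2,1).$$

Indeed, there is no truncation if $|a|\le1$. Otherwise the samples with $an_2<0$ alone contribute $\frac12EM^2>\frac32$. Taking expectations, we find

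$$Eq\ge1+\tfrac12E\min(\varepsilon(U)^2,1)-C\sigma(1+V).$$

Since $\sigma=o(\lambda)$ and $\lambda\to0$, it follows that $V\le V_0+o(1)$ and that $\varepsilon\to0$ in measure on $[0,1]$.

By lower semicontinuity and the bound on $V$, the variation of $f$ on every interval converges to that of $f_0$. Consequently $\sup_{\mathbb R}|\varepsilon|\to0$, and $|f'|\,du\to|f_0'|\,du$ weakly.

*3) The penalty and a weighted integral.*

Split $[0,1]$ at the zeros of $f_0'$. On a piece $[a,b]$, let $s=\operatorname{sign}f_0'$, and call $s\varepsilon(b)$ and $-s\varepsilon(a)$ its *overshoots*. Let $\Omega$ be the sum of the positive parts of all overshoots. Let $V^-$ be the variation of $f$ in the direction opposite to $s$, summed over the pieces, plus all variation outside $[0,1]$.

On one piece, the variation of $f$ exceeds that of $f_0$ by the two overshoots plus twice the opposite variation. Suppose an overshoot equals $-o<0$, and let $v$ be the opposite variation on the adjacent half of the piece. On that half, at distance $d$ from the end, $|\varepsilon|\ge o-v-Cd$. Hence $o\le v+CX^{1/3}$. Summation gives

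$$V-V_0\ge V^-+\Omega-CX^{1/3}. \tag{15}$$

Put $\zeta=2\sigma\log(1/\sigma)$. Write $X=X'+X''$, where $X'$ is the contribution of $[\zeta,1-\zeta]$. We have $p_\sigma\ge(1-o(1))p$ on that interval and $p_\sigma\ge p/3$ on $[0,1]$. Therefore

$$\tilde X\ge(1-o(1))X'+X''/3. \tag{16}$$

Fix $\delta>0$, and put $m=|f_0'|+\delta$ and $w=p/m$ on $[0,1]$. From now on, extend $p$, $m$ and $w$ by constants. Let $\psi(a)=\min(a^2,\sigma)$ and $\Psi(a)=\int_0^a\psi$. On each piece, integration by parts gives

$$s\int w\psi(\varepsilon)f'=\int w\psi(\varepsilon)|f_0'|-s\int w'\Psi(\varepsilon)+s\,[w\Psi(\varepsilon)]_a^b.$$

Summed over the pieces, the three terms on the right are at most $X'+C\sigma\zeta$, $o(X)$ and $C\sigma\Omega$. Replacing $sf'$ by $|f'|$ and adding the two half-lines costs at most $C\sigma V^-$. Thus

$$T:=\int_{\mathbb R}w\,\psi(\varepsilon)|f'|\le X'+C\sigma(V^-+\Omega)+o(X+\sigma^{4/3}). \tag{17}$$

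*4) An upper bound on $G$.*

For a positive measure $\nu$ of mass $v$ and a number $a\ge0$,

$$\int_{\mathbb R}\sup_{s\ge0}\left[2a\,\nu([x,x+s])-s^2/\sigma^2\right]dx\le\tfrac23\sigma(2av)^{3/2}. \tag{18}$$

There is equality for a point mass. The general case follows from Jensen's inequality, because the integrand is convex in $\nu$.

Moving an input from $x$ to $x'$ saves at most $2r(f(x')-f(x))-(x'-x)^2/\sigma^2$. It saves nothing unless $|x'-x|\le\sigma|r|$. For $r>0$, we apply (18) to the upward variation of $f$ on the right of $x$, and to the downward variation on the left. For $r<0$ the roles are exchanged.

The event $|n_1|+|n_2|>\log(1/\sigma)$ contributes $o(\sigma^2)$ to $G$. Outside it, $\sigma|r|\le\zeta$ and $|r-n_2|\le\delta_\sigma$, for some deterministic $\delta_\sigma\to0$. The positive and negative parts of $r$ are then at most $(\delta_\sigma\pm n_2)_+$, which are independent of $U$. Also $p_\sigma\le(1+o(1))p$ uniformly.

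Cover $\mathbb R$ by a grid of cells of length $\ell=\sigma^{3/4}$, with centres $x_k$. Let $I_k$ be the cells enlarged by $\zeta$ on both sides, and let $v_k$ be the variation of $f$ on $I_k$. The preceding bounds give

$$G\le(1+o(1))\,\kappa\sigma\sum_kp(x_k)v_k^{3/2}+o(\sigma^2). \tag{19}$$

Let $a_k$ be the oscillation of $f$ on $I_k$, and let $V_k^-$ be the part of $V^-$ that lies there. Note that $\max_ka_k\to0$. If $I_k$ contains no end of a piece, then $v_k\le a_k+2V_k^-$, so $v_k^{3/2}\le a_k^{3/2}+CV_k^-$. For the boundedly many other cells, the same holds with $2a_k$ in place of $a_k$.

On $I_k$, the function $f$ covers an interval of length $a_k$, while $f_0$ varies by at most $C\ell$. Hence

$$B_k:=\int_{I_k}\psi(\varepsilon)|f'|\ge2\Psi\big((a_k/2-C\ell)_+\big).$$

Uniformly for $h/\sigma^{2/3}$ in a compact subset of $(0,\infty)$, this implies

$$a_k^{3/2}\le\left(\tfrac34+o(1)\right)h^{1/2}a_k+3h^{-3/2}B_k. \tag{20}$$

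There are three ranges to check.

- If $a_k\le11h$, then $B_k\ge a_k^3/12-C\ell a_k^2$. Since $\ell=o(h)$, (20) follows from the weighted inequality of the arithmetic and geometric means.
- If $11h\le a_k\le2\sqrt\sigma$, then $B_k\ge a_k^3/96$, and the last term of (20) suffices.
- If $a_k\ge2\sqrt\sigma$, then $B_k$ is at least a constant times $\sigma a_k$. The last term again suffices, because $a_k\to0$.

Fix $\alpha>0$ and use (20) with $h=(3\kappa\sigma m(x_k)/\alpha)^{2/3}$. Then $3\kappa\sigma p(x_k)h^{-3/2}=\alpha w(x_k)$.

The exceptional cells add terms $C\sigma a_k^{3/2}$. These are $o(T+\sigma^{4/3})$, as follows from $a_k\to0$ and from (20) with an arbitrarily large fixed ratio $h/\sigma^{2/3}$.

Sum over $k$, use $a_k\le v_k$, and average over translations of the grid. The overlaps then cost only a factor $1+2\zeta/\ell\to1$. With the weak convergence from Step 2 we obtain

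$$G\le(1+o(1))\left[\alpha T+3\alpha^{-1/3}\frac{C_\delta}{C_0}X^*\right]+C\sigma V^-,\qquad C_\delta=\int_0^1p\,m^{1/3}|f_0'|. \tag{21}$$

*5) Conclusion.*

Insert (15), (17) and (21) in (13). The term $\lambda(V^-+\Omega)$ absorbs $C\sigma(V^-+\Omega)$. Both $\sigma\tilde X^{1/2}$ and $\lambda X^{1/3}$ are $o(\tilde X+\sigma^{4/3})$, the latter because $\lambda=o(\sigma^{8/9})$. Together with (14), this yields

$$\tilde X-\alpha X'\le3\left(\alpha^{-1/3}\frac{C_\delta}{C_0}-1\right)X^*+o(\tilde X+\sigma^{4/3}).$$

The choice $\alpha=\frac12$ and (16) show that $\tilde X=O(\sigma^{4/3})$. Since $C_\delta\to C_0$ as $\delta\to0$, it follows for every fixed $\alpha>0$ that

$$\tilde X-\alpha X'\le3(\alpha^{-1/3}-1)X^*+o(\sigma^{4/3}). \tag{22}$$

The choice $\alpha=1$ and (16) give $X''=o(\sigma^{4/3})$ and $\tilde X=X'+o(\sigma^{4/3})$. Now divide (22) by $(1-\alpha)X^*$, and let $\alpha\to1$ from below and from above. We obtain $X/X^*\to1$, which is part (a).

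For part (b), use the competitor of Step 1 with all $c_I$ arbitrarily small. This is allowed because $H\sigma^{2/3}\to\infty$. The OE fit therefore has penalized cost at most $J_0+o(\sigma^{4/3})$.

Its EIV cost is no larger, so (15) and (16) apply to it. Formula (13) without the term $G$ then gives

$$\tilde X\le C\sigma\tilde X^{1/2}+C\lambda\tilde X^{1/3}+o(\sigma^{4/3}).$$

Hence $X\le3\tilde X=o(\sigma^{4/3})$. □

### References

[1] Y. Amemiya, W. A. Fuller, "Estimation for the Nonlinear Functional Relationship", *Ann. Statist.*, Vol. 16, 1988.

[2] P. L. Bartlett, "The Sample Complexity of Pattern Classification with Neural Networks: The Size of the Weights is More Important than the Size of the Network", *IEEE Trans. Inform. Theory*, Vol. 44, 1998.

[3] S. Delattre, A. Fischer, "On Principal Curves with a Length Constraint", *Ann. Inst. H. Poincaré Probab. Statist.*, Vol. 56, 2020; arXiv:1707.01326.

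[4] T. Duchamp, W. Stuetzle, "Extremal Properties of Principal Curves in the Plane", *Ann. Statist.*, Vol. 24, 1996.

[5] I. Fazekas, A. Kukush, S. Zwanzig, "Correction of Nonlinear Orthogonal Regression Estimator", *Ukrainian Math. J.*, Vol. 56, 2004.

[6] M. Gobbino, N. Picenni, "A Quantitative Variational Analysis of the Staircasing Phenomenon for a Second Order Regularization of the Perona–Malik Functional", *Trans. Amer. Math. Soc.*, Vol. 376, 2023.

[7] T. Hastie, W. Stuetzle, "Principal Curves", *J. Amer. Statist. Assoc.*, Vol. 84, 1989.

[8] S. Kirov, D. Slepčev, "Multiple Penalized Principal Curves: Analysis and Computation", *J. Math. Imaging Vision*, Vol. 59, 2017; arXiv:1512.05010.

[9] T. Lim, K. Nam, J. Sohn, "Monotone Curve Estimation via Convex Duality", arXiv:2501.06975, 2025.

[10] X. Y. Lu, D. Slepčev, "Average-Distance Problem for Parameterized Curves", *ESAIM Control Optim. Calc. Var.*, Vol. 22, 2016.

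[11] E. Mammen, S. van de Geer, "Locally Adaptive Regression Splines", *Ann. Statist.*, Vol. 25, 1997.

[12] D. Slepčev, "Counterexample to Regularity in Average-Distance Problem", *Ann. Inst. H. Poincaré Anal. Non Linéaire*, Vol. 31, 2014.

[13] J. Van Gorp, J. Schoukens, R. Pintelon, "Learning Neural Networks with Noisy Inputs Using the Errors-in-Variables Approach", *IEEE Trans. Neural Networks*, Vol. 11, 2000.
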